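# ON THE STABLE RECONSTRUCTION OF PARTIALLY OBSERVED FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

The missing part of a curve is often modeled as a bounded linear operator applied to the observed fragment, plus an uncorrelated error. We ask which random functions satisfy this model when the fragment varies. If the reconstruction error depends continuously on the fragment, the model can hold only with error zero. If fragments can be disjoint, its Hilbert–Schmidt version holds only for finite dimensional data. For stationary processes a single fragment forces both conclusions.

We then quantify the instability of imperfect reconstructions. With eigenvalues of order $k^{-a}$, the squared error of truncating after $K$ principal components cannot be $o(1/K)$ for all fragments, however large $a$ is. With $n$ noisy points on an $\alpha$-smooth curve, the average excess risk is at least of order $n^{-1/(2\alpha+1)}$, so that smoother curves give slower rates. These bounds concern each individual covariance, and their exponents are attained.

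*AMS subject classifications:* 62M20, 62H25, 60G25.
*Keywords and phrases:* functional fragments, functional linear regression, perfect reconstruction, source conditions.

## 1. Introduction

Let $X$ be a centered random function on $I=[0,1]$ with continuous covariance function $\gamma$. It is observed on an interval $O=[A,B]$ and missing on $M=I\setminus O$. Liebl and Kneip (preprint; LK below) show that its best linear reconstruction is

$$\tilde X_O(u)=\sum_k\xi_k^O\tilde\phi_k^O(u),\qquad \tilde\phi_k^O(u)=\frac{\mathbb E(\xi_k^OX(u))}{\lambda_k^O}.\tag{1}$$

Here $\lambda_k^O>0$, $\phi_k^O$ and $\xi_k^O$ are the eigenvalues, eigenfunctions and scores of the fragment $X^O$. LK discuss two properties that (1) may have. It may be *perfect*, meaning that $\tilde X_O=X$. It may also come from the classical functional regression model

$$X^M=TX^O+Z,\qquad T:L^2(O)\to L^2(M)\text{ bounded},\quad Z\text{ uncorrelated with }X^O,\tag{2}$$

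where $T$ is usually taken to be Hilbert–Schmidt. We ask how these properties are related: *can the regression model hold with a nonzero error?*

For one prescribed fragment it can. In applications, however, the endpoints change from curve to curve, and (2) is needed for a continuum of fragments. Our main result is that (2) then forces $Z=0$, unless information about the curve arrives in jumps. A bounded operator gives so little weight to the last piece of a fragment that the error cannot change when the fragment is moved. Moving the fragment onto the missing point shows that the error was zero.

The principle has a quantitative form. It limits the source conditions, truncation rates and noise rates that an imperfect reconstruction can have. The limits on source conditions and noise rates become stricter as the curves become smoother.

Goldberg, Ritov and Mandelbaum (2014) treat finite dimensional data. Kraus (2015) allows infinite dimensional data, assuming (2) and, for consistency, a Hilbert–Schmidt operator. The closest work is Kneip and Liebl (2020), the published version of LK. They argue that regression operators are generally not optimal, because the reconstruction at a boundary point of $O$ is a point evaluation, and they give Brownian motion as an example. That argument concerns a single value of $u$ and does not decide whether $T$ is bounded or Hilbert–Schmidt; see Example 1. Kraus and Stefanucci (2020) prove consistency of ridge reconstruction without (2). Criteria for (2) for one fixed pair of variables are given by Mollenhauer, Mücke and Sullivan (2022). To our knowledge, no earlier result links (2) to perfect reconstruction, or limits the rates for each individual imperfect process in this generality.

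Section 2 contains the structural results and Section 3 the rates. Section 4 shows by examples that they are sharp, and Section 5 concludes. Appendix A states three quoted results, and Appendix B contains the proofs.

## 2. Bounded reconstruction operators

A *fragment* is an interval $O=[A,B]\subseteq I$ with $A<B$. Let $H_O$ be the closed span of $\{X(v):v\in O\}$ in $L^2(\mathbb P)$, and put $H=H_I$. The normalized scores form an orthonormal basis of $H_O$, so $\tilde X_O(u)$ is the projection of $X(u)$ onto $H_O$. For a finite measure $w$ on $I$, write

$$s_O^2(u)=\mathbb E\big(X(u)-\tilde X_O(u)\big)^2,\qquad R_w(O)=\int s_O^2\,dw.$$

We omit $w$ when it is Lebesgue measure. The function $s_O$ is continuous.

The reconstruction operator $S_O$ is the linear map $\phi_k^O\mapsto\tilde\phi_k^O$. Let $\|S_O\|\le\infty$ be its norm from $L^2(O)$ to $L^2(I)$. When this is finite, we extend $S_O$ by continuity, and by zero on the orthogonal complement of the $\phi_k^O$. Restricting its values to $M$ gives $S_O^M$.

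Multiplying (2) by $\xi_k^O$ and taking expectations gives $T\phi_k^O=\tilde\phi_k^O|_M$. Hence (2) holds exactly when $\|S_O\|<\infty$. The operator $T$ can be chosen compact, or Hilbert–Schmidt, exactly when $S_O^M$ is.

If $\gamma$ is known only near the diagonal, one reconstructs only on $O^\delta=I\cap[A-\delta,B+\delta]$. We write $\|S_O\|_\delta$ for the norm into $L^2(O^\delta)$. Thus $\|S_O\|_\delta\le\|S_O\|$.

A *design* $\mathcal O$ is a family of fragments whose pairs $(A,B)$ form a convex set and whose union is dense in $I$. Examples are the family of all fragments, the dropout intervals $[0,c]$, and the windows of fixed length simulated by LK.

**Assumption C.** On $\mathcal O$, the error $R(O)$ is a continuous function of $(A,B)$.

*Remarks on Assumption C.* The error is always upper semicontinuous (Lemma B.1). It is therefore continuous at $O$ whenever $\bigcap_{\delta>0}H_{O^\delta}=H_O$. The assumption only excludes that an arbitrarily small enlargement of a fragment reveals a fixed amount of new information.

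### 2.1. General random functions

**Theorem 2.1 (Regression implies perfect reconstruction).** *Let $\mathcal O$ be a design.*

*(a) Suppose that, for some $\delta>0$, we have $\|S_O\|_\delta<\infty$ for all $O\in\mathcal O$. Suppose also that either Assumption C holds or these norms are locally bounded on $\mathcal O$. Then $s_O\equiv0$ on $I$ for every $O\in\mathcal O$.*

*(b) Let Assumption C hold, and let $\mathcal O$ contain two fragments with disjoint interiors. Then $S_O^M$ is compact for all $O\in\mathcal O$ if and only if $X=\sum_{k=1}^K\theta_kf_k$, with $K<\infty$ and deterministic functions $f_1,\dots,f_K$ that are linearly independent on every $O\in\mathcal O$.*

The processes in (b) are the example of perfect reconstruction in Section 2.1 of LK. Under the conditions of (b), they are the only processes covered by the Hilbert–Schmidt model.

The next result needs no continuity assumption. For fixed $A$, the function $c\mapsto R_w([A,c])$ is nonincreasing. Let $\nu_w$ be the non-atomic part of the measure $-dR_w([A,c])$. It records where information arrives gradually. Measures of this kind go back to Hida (1960).

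**Theorem 2.2 (Arbitrary continuous covariances).**

*(a) For each $A$, with $w$ equal to Lebesgue measure, $S_{[A,c]}$ is unbounded for $\nu_w$-almost every $c$.*

*(b) Suppose $S_{[0,c]}$ and $S_{[c,1]}$ are bounded for all $c\in(0,1)$. Then every $c$ in a dense open set has a neighborhood on which both reconstructions are perfect. If the operators $S^M$ of these fragments are all compact, $X$ is finite dimensional on that neighborhood.*

*Remarks on Theorem 2.2.* If $R([A,c])$ is absolutely continuous and nonconstant in $c$, then (2) fails on a set of endpoints of positive Lebesgue measure. In that case it does not help to require the model only for almost every fragment.

### 2.2. Stationary random functions

Let $X$ be the restriction of a second order stationary process on $\mathbb R$. Let $\Lambda$ be the support of its spectral measure, with upper density

$$\operatorname{dens}\Lambda=\lim_{r\to\infty}\ \sup_x\frac{\#(\Lambda\cap[x,x+r])}{r}\in[0,\infty].$$

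**Theorem 2.3 (One fragment suffices).** *Let $O\ne I$ be a fragment of length $|O|$.*

*(a) If $S_O$ is bounded, then $s_O\equiv0$ and $2\pi\operatorname{dens}\Lambda\le|O|$.*

*(b) If $2\pi\operatorname{dens}\Lambda<|O|$, then $S_O$ is bounded.*

*(c) $S_O^M$ is compact if and only if $\Lambda$ is finite.*

*Remarks on Theorem 2.3.* Part (b) follows from a known inequality for trigonometric sums, whose critical length was studied by Mehrenberger (2005). The new part is (a), which starts from an arbitrary spectral measure. It shows that a nonzero stationary process with a spectral density satisfies (2) for no proper fragment at all.

Part (a) also applies to functional time series obtained by cutting a mean square continuous stationary process into consecutive curves. Such a series never follows an autoregression of finite order with bounded operators on $L^2[0,1]$ and nonzero innovations. This explains why Bosq (2000) adds a point mass to Lebesgue measure when representing the Ornstein–Uhlenbeck process as an autoregression.

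## 3. Asymptotic results

Fix $A<B<B'$ in $I$ and a finite measure $w$. For $O_c=[A,c]$, abbreviate $\tilde X_c=\tilde X_{O_c}$ and $R(c)=R_w(O_c)$. Let $\nu$ be the restriction of $\nu_w$ to $[B,B']$. If $w$ is the point mass at $B'$, then $R(B)-R(B')=s^2_{[A,B]}(B')$.

### 3.1. An information inequality

For a finite measure $m$ on $[A,B']$, define on $H$ the operator

$$G_c=\mathrm{Id}+\int_{O_c}X(v)\otimes X(v)\,m(dv),$$

and put

$$e_m(c)=\int\langle\tilde X_c(u),G_c^{-1}\tilde X_c(u)\rangle\,w(du),\qquad D_m(c)=\log\det G_c .$$

By the usual ridge identity, every $V\in H$ satisfies

$$\langle V,G_c^{-1}V\rangle=\min_g\Big\{\Big\|V-\int_{O_c}gX\,dm\Big\|^2+\int_{O_c}g^2\,dm\Big\}.\tag{3}$$

Thus $e_m(c)$ is the excess risk of linear reconstruction when the fragment is measured with precision $m$. For $m(dv)=dv/\rho$ we write $e_\rho$ and $D_\rho$. With $O=O_c$ and $\|\cdot\|_w$ the norm of $L^2(w)$,

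$$e_\rho(c)=\sum_k\frac{\rho\lambda_k^O}{\rho+\lambda_k^O}\|\tilde\phi_k^O\|_w^2,\qquad D_\rho(c)=\sum_k\log\Big(1+\frac{\lambda_k^O}\rho\Big).\tag{4}$$

**Theorem 3.1 (Information inequality).**

*(a) For every $m$ and every $\eta>0$,*

$$\int\frac{\nu(dc)}{e_m(c)+\eta}\le D_m(B')-D_m(B)+\log\frac{e_m(B')+\eta}{e_m(B)+\eta}.\tag{5}$$

*(b) Suppose $D_{m_n}(B')-D_{m_n}(B)\le d_n$ and $d_n\to\infty$. Then $\limsup_n d_ne_{m_n}(c)>0$ for $\nu$-almost every $c$, and*

$$\liminf_n\ d_n\int_B^{B'}e_{m_n}(c)\,dc\ \ge\ \Big(\int_B^{B'}|R'(c)|^{1/2}dc\Big)^2.$$

*Remarks on Theorem 3.1.* The idea of bounding filtering errors through information appears in Zakai and Ziv (1972). The one-step recursion in our proof is familiar from sequential rate distortion theory (Gorbunov and Pinsker, 1973). We apply it with the reconstruction itself, indexed by the end of the fragment, as the source.

### 3.2. Truncation

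**Theorem 3.2 (Limits of regularization).** *Let $\lambda_k^I=O(k^{-a})$ with $a>1$. For $\nu$-almost every $c$, the fragment $O=O_c$ has the following properties.*

*(a)* $\sum_k(\lambda_k^O)^{1-1/a}\|\tilde\phi_k^O\|_w^2=\infty$.

*(b)* $\limsup_k k^{2-a}\|\tilde\phi_k^O\|_w^2>0$.

*(c) If $\inf_k k^a\lambda_k^O>0$, then*

$$\limsup_{K\to\infty}\ K\;\mathbb E\Big\|\tilde X_O-\sum_{k\le K}\xi_k^O\tilde\phi_k^O\Big\|_w^2>0.$$

*In particular, let $w$ be Lebesgue measure and let Assumption C hold for the design of all fragments. If each fragment violates at least one of (a)–(c), then all reconstructions are perfect.*

*Remarks on Theorem 3.2.* A source condition of order $\theta$ requires $\sum_k(\lambda_k^O)^{1-\theta}\|\tilde\phi_k^O\|_w^2<\infty$. Order zero always holds, and part (a) excludes every order $\theta\ge1/a$.

The proof of Theorem 5.2 in LK uses the bound $\sup_{k,u}|\tilde\phi_k^O(u)|<\infty$. Their assumption $\gamma\in C^2$ makes $X$ Lipschitz in mean square. Approximation by step functions then gives $\sum_{k>K}\lambda_k^I=O(K^{-2})$, so we may take $a=3$. By (b), under Assumption C, the uniform bound holds for all fragments only if all reconstructions are perfect. It is therefore a substantial additional hypothesis. It fails for integrated Brownian motion (Example 4).

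### 3.3. Noisy measurements

Suppose we observe $Y_i=X(U_i)+\varepsilon_i$ for $i\le n$. The $U_i$ are i.i.d. on $O_c$, with a density bounded by a constant $\bar f$ that does not depend on $c\in[B,B']$. The errors are i.i.d. with mean zero and variance $\sigma^2>0$. The curve, the points and the errors are independent.

Let $\mathcal E_n(c)$ be the infimum of $\mathbb E\|\hat X-\tilde X_c\|_w^2$ over estimators linear in the $Y_i$, whose coefficients may depend on the $U_i$, on $c$ and on the true $\gamma$. For Gaussian curves and errors this is the infimum over all estimators, even with an independent training sample.

**Assumption S.** There are $\alpha,L>0$ such that $s_{[A,t]}(v)\le L(v-t)^\alpha$ for $A<t\le v\le B'$.

This holds if $X$ has $j=\lceil\alpha\rceil-1$ mean square derivatives and $X^{(j)}$ is mean square Hölder of order $\alpha-j$. Indeed, the Taylor polynomial at $t$ has coefficients in $H_{[A,t]}$.

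**Theorem 3.3 (Smoother curves give slower rates).** *Under Assumption S,*

$$\liminf_{n\to\infty}\ n^{1/(2\alpha+1)}\int_B^{B'}\mathcal E_n(c)\,dc\ \ge\ \frac12\Big(\frac{\sigma^2}{\bar fL^2}\Big)^{1/(2\alpha+1)}\big(R(B)-R(B')\big).$$

*Remarks on Theorem 3.3.* Assumption C is not needed. For twice differentiable curves, smoothing inside the fragment has root mean squared error $n^{-2/5}$. For an imperfect reconstruction, the error averaged over endpoints is at least of order $n^{-1/10}$. If $X$ is infinitely differentiable in mean square, any polynomial rate for this average forces $R(B)=R(B')$.

## 4. Examples

**Example 1 (One fragment is not enough in general).** Let $W$ be Brownian motion and let $X=W$ on $O=[0,\frac12]$. For $u>\frac12$, put $b(u)=\frac12(u-\frac12)^{1/2}$ and

$$X(u)=\frac1{b(u)}\int_{1/2-b(u)}^{1/2}W(v)\,dv+W(u)-W(\tfrac12).$$

The paths are continuous and the reconstruction is imperfect. The operator $S_O^M$ is Hilbert–Schmidt because $\int_Mdu/b(u)<\infty$.

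**Example 2 (Jumps).** Let the $\theta_k$ be orthonormal. For $X(u)=\theta_1+\theta_2(u-\frac12)_+$, every $S_O$ is bounded, but the fragment $[0,\frac12]$ is imperfect. So the second hypothesis of Theorem 2.1(a) cannot be dropped.

Next let $X=\sum_k2^{-k}\theta_kf_k$, where the $f_k$ are tent functions of height one on disjoint intervals. Every $S_O^M$ has rank at most two, but $X$ is infinite dimensional. So the conclusion of Theorem 2.2(b) cannot be made global.

**Example 3 (Equality).** Take $X=W$, $A=0$ and $w$ the point mass at $1$. Then $R(c)=1-c$, $\lambda_k^{O_c}=c^2/(\pi(k-\frac12))^2$ and $\tilde\phi_k^{O_c}(1)^2=2/c$. By (4),

$$e_\rho(c)=\sqrt\rho\,\tanh(c/\sqrt\rho),\qquad D_\rho(c)=\log\cosh(c/\sqrt\rho).$$

At $\eta=0$, both sides of (5) equal $\log\{\sinh(B'/\sqrt\rho)/\sinh(B/\sqrt\rho)\}$. The constant in Theorem 3.1(b) is attained as $\rho\to0$.

**Example 4 (All exponents).** For $\alpha>0$, put $\beta=\alpha+\frac12$, $a=2\beta$ and

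$$X(u)=\frac1{\Gamma(\beta)}\int_0^u(u-t)^{\beta-1}dW(t).$$

The case $\beta=2$ is integrated Brownian motion. Take $A=0$, $B'<1$ and $w$ the point mass at $1$.

**Proposition 4.1.** *In Example 4, Assumption S holds, $\nu$ is equivalent to Lebesgue measure on $[B,B']$, and $\lambda_k^{O_c}\asymp k^{-a}$. Uniformly in $c\in[B,B']$, the squared truncation error is $O(1/K)$, and $\mathcal E_n(c)=O(n^{-1/(2\alpha+1)})$ for uniformly distributed $U_i$. Every source condition of order $\theta<1/a$ holds.*

## 5. Conclusion

When information about a curve arrives gradually, an optimal reconstruction is either perfect or unstable. The unbounded operators admitted by LK are thus indispensable. Fast truncation rates and bounded predictive eigenfunctions can amount to an assumption of perfect reconstruction.

We have not decided the critical case $2\pi\operatorname{dens}\Lambda=|O|$ in Theorem 2.3. Also, Theorem 3.2(c) bounds the truncation error along a subsequence of $K$, and we do not claim the bound for every $K$.

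## References

Avdonin, S. and Moran, W. (2001). Ingham-type inequalities and Riesz bases of divided differences. *Int. J. Appl. Math. Comput. Sci.* **11** 803–820.

Baiocchi, C., Komornik, V. and Loreti, P. (2002). Ingham–Beurling type theorems with weakened gap conditions. *Acta Math. Hungar.* **97** 55–95.

Bosq, D. (2000). *Linear Processes in Function Spaces.* Springer.

Dostanić, M. R. (1993). Asymptotic behavior of the singular values of fractional integral operators. *J. Math. Anal. Appl.* **175** 380–391.

Goldberg, Y., Ritov, Y. and Mandelbaum, A. (2014). Predicting the continuation of a function with applications to call center data. *J. Statist. Plann. Inference* **147** 53–65.

Gorbunov, A. K. and Pinsker, M. S. (1973). Nonanticipatory and prognostic epsilon entropies and message generation rates. *Problems Inform. Transmission* **9** 184–191.

Hida, T. (1960). Canonical representations of Gaussian processes and their applications. *Mem. Coll. Sci. Univ. Kyoto Ser. A* **33** 109–155.

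Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *Ann. Statist.* **48** 1692–1717.

Kraus, D. (2015). Components and completion of partially observed functional data. *J. R. Stat. Soc. Ser. B* **77** 777–801.

Kraus, D. and Stefanucci, M. (2020). Ridge reconstruction of partially observed functional data is asymptotically optimal. *Statist. Probab. Lett.* **165** 108813.

Levin, B. Ya. (1996). *Lectures on Entire Functions.* American Mathematical Society.

Liebl, D. and Kneip, A. (preprint). On the optimal reconstruction of partially observed functional data. University of Bonn.

Mehrenberger, M. (2005). Critical length for a Beurling type theorem. *Boll. Unione Mat. Ital. B (8)* **8** 251–258.

Mollenhauer, M., Mücke, N. and Sullivan, T. J. (2022). Learning linear operators: Infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.

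Zakai, M. and Ziv, J. (1972). Lower and upper bounds on the optimal filtering error of certain diffusion processes. *IEEE Trans. Inform. Theory* **18** 325–331.

## APPENDIX A: LIST OF QUOTED RESULTS

**Q1** (Cartwright–Levinson; Levin, 1996, Lecture 17). Let $g\in L^2$ be nonzero and supported in an interval of length $\ell$. Then $\hat g(z)=\int g(u)e^{izu}du$ has at most $(\ell/2\pi+o(1))r$ zeros in $[0,r]$ as $r\to\infty$, counted with multiplicity.

**Q2** (Avdonin and Moran, 2001; Baiocchi, Komornik and Loreti, 2002). Let $\operatorname{dens}\Lambda<\infty$. The trigonometric polynomials with frequencies in $\Lambda$ have a basis of divided differences that is a Riesz sequence in $L^2(J)$ for every bounded interval $J$ with $|J|>2\pi\operatorname{dens}\Lambda$. In particular, all these $L^2(J)$ norms are equivalent on such polynomials.

**Q3** (Dostanić, 1993). The singular values of Riemann–Liouville integration of order $\beta$ on $L^2[0,1]$ are of exact order $k^{-\beta}$.

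## APPENDIX B: PROOFS

Write $\|\cdot\|_J$ for the norm of $L^2(J)$, and put $R_J(O)=\int_Js_O^2(u)\,du$. Let $\omega(h)=\sup_{|u-v|\le h}\|X(u)-X(v)\|$, which tends to zero with $h$.

For $V\in H$, define $f_V(u)=\mathbb E(VX(u))$. The map $V\mapsto f_V$ is injective and continuous into $C(I)$, and it sends $\xi_k^O/\lambda_k^O$ to $\tilde\phi_k^O$. The scores span a dense subspace of $H_O$. Hence $\|S_O\|_\delta$ is the least $C$ such that

$$\|f_V\|_{O^\delta}\le C\|f_V\|_O\quad\text{for all }V\in H_O.\tag{6}$$

When it is finite, $f_V=S_O(f_V|_O)$ on $O^\delta$ for these $V$. Note that $O^1=I$.

**Lemma B.1.** *As functions of the endpoints, $R_w(O)$ is upper semicontinuous and $\|S_O\|$ is lower semicontinuous.*

*Proof.* Let $O_n\to O$. Finite combinations of the $X(v)$ with $v$ interior to $O$ are dense in $H_O$, and each lies in $H_{O_n}$ for large $n$. So $\limsup s_{O_n}(u)\le s_O(u)$, and the reverse Fatou lemma gives the first claim. For the second, apply (6) for $O_n$ to such a combination, pass to the limit, and use density. □

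**Lemma B.2.** *Let $\|S_O\|_\delta<\infty$, and let the endpoints of $O^*$ differ from those of $O$ by at most $h<|O|/2$. For every interval $J\subseteq O^\delta$,*

$$R_J(O^*)\le R_J(O)+2\|S_O\|_\delta^2\,h\,\omega(h)^2.\tag{7}$$

*Proof.* Put $O'=O\cap O^*$, and let $(V_j)$ be an orthonormal basis of $H_O\ominus H_{O'}$. Then $s_{O'}^2-s_O^2=\sum_jf_{V_j}^2$. Squaring (6) and summing over $j$ gives

$$\int_{O^\delta}(s_{O'}^2-s_O^2)\le\|S_O\|_\delta^2\int_O(s_{O'}^2-s_O^2)=\|S_O\|_\delta^2\int_{O\setminus O'}s_{O'}^2 .$$

The set $O\setminus O'$ has measure at most $2h$, and $s_{O'}\le\omega(h)$ on it. Finally, $s_{O^*}\le s_{O'}$. □

**Lemma B.3.** *If $O_1$ and $O_2$ have disjoint interiors and $S_{O_1}^M$ and $S_{O_2}^M$ are compact, then $H_{O_1}\cap H_{O_2}$ is finite dimensional.*

*Proof.* Let $E$ be the closure in $L^2(I)$ of $\{f_V:V\in H_{O_1}\cap H_{O_2}\}$. The operator $S_{O_1}$ is bounded, and every $f\in E$ satisfies

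$$f=S_{O_1}\big[(S_{O_2}^M(f|_{O_2}))|_{O_1}\big].$$

So the identity on $E$ is compact, and $\dim E<\infty$. The claim follows because $V\mapsto f_V$ is injective. □

**Proof of Theorem 2.1, part (a).** Take $J,O\in\mathcal O$ whose endpoints differ by at most $\delta$. Interpolate the endpoints linearly to obtain $O(t)\in\mathcal O$, with $O(0)=J$ and $O(1)=O$. Then $J\subseteq O(t)^\delta$ for all $t$. Put $r(t)=R_J(O(t))$, so that $r(0)=0$.

The function $r$ is continuous. Under Assumption C, this holds because $R_J$ and $R_{I\setminus J}$ are upper semicontinuous and have a continuous sum. For locally bounded norms, it follows from (7) applied in both directions.

By (7), $r(t+h)\le r(t)+o(h)$ as $h\downarrow0$, for every $t<1$. A continuous function whose upper right Dini derivative is nowhere positive is nonincreasing. Hence $R_J(O)=0$, which means $H_J\subseteq H_O$.

Any two members of $\mathcal O$ are joined by a finite chain of such pairs, so all the spaces $H_O$ coincide. Since the fragments have dense union, they equal $H$.

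**Part (b).** Compactness implies boundedness, so $H_O=H$ by (a). Lemma B.3 gives $\dim H<\infty$. For an orthonormal basis $\theta_1,\dots,\theta_K$ of $H$, we have $X=\sum_k\theta_kf_{\theta_k}$. If $f_V=0$ on $O$, then $V\perp H_O=H$, which proves linear independence. Conversely, finite dimensional $X$ gives operators of finite rank. □

**Proof of Theorem 2.2, part (a).** Let $F(c)=\nu_w((A,c])$, which is continuous, and let $Q$ be its quantile function. Then $\nu_w$ is the image of Lebesgue measure under $Q$, and $F(Q(y))=y$.

For almost every $y$, the monotone function $Q$ has a finite derivative. Hence $Q(y-t)\ge Q(y)-Nt$ for some $N>0$ and all small $t>0$. At $c=Q(y)$ and for small $h$, this yields

$$R([A,c-h])-R([A,c])\ge F(c)-F(c-h)\ge h/N .$$

If $S_{[A,c]}$ were bounded, (7) would make the left side $o(h)$.

**Part (b).** The function $c\mapsto\max(\|S_{[0,c]}\|,\|S_{[c,1]}\|)$ is finite and lower semicontinuous. By Baire's theorem it is locally bounded on a dense open set.

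Let $J=[c_1,c_2]$ be an interval on which it is bounded. By (7), $R([0,c])$ is constant for $c\in J$. Since $s_{[0,c]}\ge s_{[0,c_2]}$, these two functions agree, so $s_{[0,c]}$ vanishes on $J$. The same argument applies to $[c,1]$. Thus $H_J\subseteq H_{[0,c]}\cap H_{[c,1]}$, and Lemma B.3 gives the last claim. □

**Proof of Theorem 2.3.** We regard $X$ and $f_V$ as defined on $\mathbb R$, and allow complex $V$ in the span of the whole process. If $\mu$ is the spectral measure, the $f_V$ are exactly the functions $\int e^{iux}y(x)\,\mu(dx)$ with $y\in L^2(\mu)$.

Each of them is a locally uniform limit of trigonometric polynomials with frequencies in $\Lambda$. Conversely, for $x\in\Lambda$, the exponential $\chi_x(u)=e^{ixu}$ is a locally uniform limit of functions $f_V$: take for $y$ the normalized indicators of shrinking neighborhoods of $x$.

**Part (a).** For small $\delta>0$, the interval $I$ contains $[A-\delta,B]$ or $[A,B+\delta]$. Reflection about the midpoint of $O$ preserves $\gamma$. So (6) holds with $[A-\delta,B+\delta]$ in place of $O^\delta$ and with $C=\sqrt2\|S_O\|$. By stationarity it holds with the same $C$ for every translate of $O$.

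Apply Theorem 2.1(a) to the windows of length $|O|$ in an arbitrary compact interval containing $O$. It follows that $H_O$ contains the whole process.

Put $J=[B,B+\delta]$. By (6) there is an operator $T:L^2(O)\to L^2(J)$ with $\|T\|\le C$ and $T(f_V|_O)=f_V|_J$ for all $V$. Hence $T\chi_x=\chi_x$ for $x\in\Lambda$. Let

$$\mathcal G=\{g\in L^2(O\cup J):\ g=1\text{ on }J,\ \|g\|_O\le C\sqrt\delta\}.$$

For every real $x$, the Riesz representation theorem gives $g_x\in\mathcal G$ such that

$$\hat g_x(z)=\int_Je^{-ixu}\,(\chi_{x+z}-T\chi_{x+z})(u)\,du .$$

This entire function vanishes on $\Lambda-x$.

The set $\mathcal G$ is weakly compact, weakly metrizable, and does not contain $0$. Weak convergence in $\mathcal G$ implies locally uniform convergence of the transforms. Fix $d>(|O|+\delta)/2\pi$. By Q1, each $g\in\mathcal G$ has an $r_g\ge1$ such that $\hat g$ has at most $dr_g$ zeros in $[0,r_g]$. By Hurwitz's theorem, the same bound holds on a weak neighborhood of $g$.

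A finite subcover now gives $r^*<\infty$ with the following property: for every $x$ there is $r(x)\in[1,r^*]$ with $\#(\Lambda\cap[x,x+r(x)])\le d\,r(x)$. Placing such intervals end to end shows that $\#(\Lambda\cap[x,x+r])\le d(r+r^*)$ for all $x$ and $r$. Thus $\operatorname{dens}\Lambda\le d$. Let $d$ decrease to $(|O|+\delta)/2\pi$, and then let $\delta\to0$.

**Part (b).** By Q2, $\|f\|_I\le C\|f\|_O$ for all trigonometric polynomials with frequencies in $\Lambda$. Passing to limits gives (6).

**Part (c).** If $\Lambda$ is finite, $S_O$ has finite rank. Suppose $S_O^M$ is compact and $\Lambda$ is infinite. By (a), there are $x_n\in\Lambda$ with $|x_n|\to\infty$, and $S_O\chi_{x_n}=\chi_{x_n}$. These functions tend weakly to zero in $L^2(O)$, while $\|\chi_{x_n}\|_M=|M|^{1/2}$. This contradicts compactness. □

**Proof of Theorem 3.1, part (a).** Drop the index $m$, and let $c<c'$. The operator $G_c^{-1/2}G_{c'}G_c^{-1/2}$ is the identity plus a nonnegative trace class operator. Its norm is therefore at most its determinant, which is $q=\exp(D(c')-D(c))\ge1$. Thus $G_{c'}\le qG_c$, and so $G_c^{-1}\le qG_{c'}^{-1}$.

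The operator $G_c$ preserves $H_{O_c}$ and is the identity on its orthogonal complement. Evaluating the last inequality at $\tilde X_{c'}(u)$ and integrating over $u$ therefore gives

$$e(c)+R(c)-R(c')\le q\,e(c').\tag{8}$$

Take a partition $B=c_0<\dots<c_p=B'$, and put $\nu_j=\nu([c_{j-1},c_j])\le R(c_{j-1})-R(c_j)$. Adding $\eta\le q\eta$ to (8) and taking logarithms gives

$$\log\Big(1+\frac{\nu_j}{e(c_{j-1})+\eta}\Big)\le D(c_j)-D(c_{j-1})+\log\frac{e(c_j)+\eta}{e(c_{j-1})+\eta}.$$

The right sides sum to the right side of (5). Since $\log(1+x)\ge x/(1+x)$, the left sides sum to at least

$$\sum_j\frac{\nu_j}{e(c_{j-1})+\eta+\max_i\nu_i}.\tag{9}$$

The function $e(c)+R(c)=\int\langle X(u),G_c^{-1}X(u)\rangle\,w(du)$ is nonincreasing, as is $R$. So $e$ has only countably many discontinuities, and these are $\nu$-null. As the mesh tends to zero, $\max_i\nu_i\to0$. By bounded convergence, (9) tends to the left side of (5).

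**Part (b).** We have $e_m\le\tau:=\int\gamma(u,u)\,w(du)$. Taking $\eta=d_n^{-2}$ in (5) gives

$$\int\frac{\nu(dc)}{d_ne_{m_n}(c)+d_n^{-1}}\le1+\frac{\log(1+\tau d_n^2)}{d_n}=1+o(1).$$

Fatou's lemma gives the first claim. Since $\nu(dc)\ge|R'(c)|\,dc$, the Cauchy–Schwarz inequality gives

$$\Big(\int_B^{B'}|R'|^{1/2}dc\Big)^2\le(1+o(1))\int_B^{B'}\big(d_ne_{m_n}+d_n^{-1}\big)\,dc,$$

which proves the second. □

**Proof of Theorem 3.2.** Since $\lambda_k^O\le\lambda_k^I$, (4) gives $D_\rho(B')=O(\rho^{-1/a})$. By Theorem 3.1(b), for $\nu$-almost every $c$, the quantity $e_\rho(c)$ is not $o(\rho^{1/a})$ as $\rho\to0$. Fix such a $c$ and omit the superscript $O$. There are infinitely many positive eigenvalues, since otherwise $e_\rho=O(\rho)$.

Put $b_k=\lambda_k\|\tilde\phi_k\|_w^2$ and $K=\lceil\rho^{-1/a}\rceil$. We show that failure of any one claim would give $e_\rho=o(\rho^{1/a})$.

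For (a), put $x_k=\rho/\lambda_k$. Then

$$\rho^{-1/a}e_\rho=\sum_kb_k\lambda_k^{-1/a}\,\frac{x_k^{1-1/a}}{1+x_k}.$$

The last factor is at most one and tends to zero for each $k$. If the series in (a) converges, dominated convergence applies.

For (b), suppose $\|\tilde\phi_k\|_w^2=o(k^{a-2})$. Since $a>1$,

$$e_\rho\le\rho\sum_{k\le K}o(k^{a-2})+\sum_{k>K}o(k^{-2})=o(1/K).$$

For (c), the squared truncation error after $j$ components is $t_j=\sum_{k>j}b_k$. Suppose $t_j=o(1/j)$. Summation by parts gives

$$\sum_{k\le K}k^ab_k\le\sum_{k\le K}\big(k^a-(k-1)^a\big)t_{k-1}=o(K^{a-1}).$$

The lower eigenvalue bound then yields $e_\rho\le C\rho\sum_{k\le K}k^ab_k+t_K=o(1/K)$.

Under the final hypothesis of the theorem, take any $A<B<1$ and $B'=1$. Then $\nu=0$, and continuity gives $R([A,B])=R([A,1])$. So $s_{[A,B]}$ vanishes on $[A,1]$. The reflected argument covers $[0,B]$. □

**Proof of Theorem 3.3.** Let $m$ put mass $\sigma^{-2}$ at each $U_i$. By (3), $\mathcal E_n(c)=\mathbb E\,e_m(c)$.

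For $0<h<B-A$, put $V=\tilde X_c(u)-\tilde X_{c-h}(u)$. Then $V\perp H_{O_{c-h}}$. Hence $f_V=0$ on $O_{c-h}$, and Assumption S gives $|f_V|\le\|V\|Lh^\alpha$ on $(c-h,c]$. It follows that

$$\langle V,G_cV\rangle\le\|V\|^2\big\{1+L^2h^{2\alpha}m((c-h,c])\big\}.$$

By the Cauchy–Schwarz inequality,

$$\|V\|^4=\langle\tilde X_c(u),V\rangle^2\le\langle\tilde X_c(u),G_c^{-1}\tilde X_c(u)\rangle\,\langle V,G_cV\rangle .$$

Combining these bounds and integrating over $u$ gives

$$e_m(c)\ge\frac{R(c-h)-R(c)}{1+L^2h^{2\alpha}m((c-h,c])}.$$

Now $\mathbb E\,m((c-h,c])\le n\bar fh/\sigma^2$. Choose $h^{2\alpha+1}=\sigma^2/(n\bar fL^2)$. For large $n$, Jensen's inequality gives $\mathcal E_n(c)\ge\frac12(R(c-h)-R(c))$. Therefore

$$2\int_B^{B'}\mathcal E_n\ \ge\ \int_{B-h}^BR-\int_{B'-h}^{B'}R\ \ge\ h\big(R(B)-R(B'-h)\big).$$

Being nonincreasing and upper semicontinuous, $R$ is left continuous. Letting $n\to\infty$ completes the proof. □

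**Proof of Proposition 4.1.** Fractional integration is injective, so the Wiener integral identifies $H_{O_c}$ with $L^2[0,c]$. Hence

$$s_{O_c}^2(v)=\frac{(v-c)^{2\alpha}}{2\alpha\Gamma(\beta)^2},\qquad v\ge c.$$

This gives Assumption S and the claim on $\nu$. The eigenvalue rate follows from Q3 by scaling.

Under this identification, $\tilde X_c(1)$ corresponds to the restriction to $[0,c]$ of $\kappa(t)=(1-t)^{\beta-1}/\Gamma(\beta)$. The variable $\int_0^cgX$ corresponds to

$$(\mathcal Jg)(t)=\frac1{\Gamma(\beta)}\int_t^c(v-t)^{\beta-1}g(v)\,dv .$$

Extend $\kappa$ from $[0,B']$ to a smooth function with compact support in $\mathbb R$. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<h\le1$, put $\psi(t)=\kappa(t)\zeta((c-t)/h)$. Uniformly in $c$,

$$\|\psi-\kappa\|_{[0,c]}^2=O(h),\qquad\|\psi^{(j)}\|_{L^1}=O(h^{1-j})\quad(j\ge1).$$

Thus $|\hat\psi(x)|\le C_j|x|^{-1}\min\{1,(h|x|)^{1-j}\}$.

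Let $g$ be the right-sided Liouville derivative of $\psi$ of order $\beta$. It vanishes to the right of $c$, satisfies $\mathcal Jg=\psi$ on $[0,c]$, and has $|\hat g(x)|=|x|^\beta|\hat\psi(x)|$. Take $j>\beta+\frac12$. Since $\beta>\frac12$, Plancherel's theorem gives

$$\|g\|_{O_c}^2=O(h^{1-a}),\qquad\text{while}\qquad\Big\|\tilde X_c(1)-\int_0^cgX\Big\|^2=O(h).$$

Using $\rho g$ in (3) gives $e_\rho(c)=O(h+\rho h^{1-a})$. For $h=\rho^{1/a}$ this is $O(\rho^{1/a})$. By (4) with $\rho=\lambda_K$, we obtain $t_K\le2e_{\lambda_K}(c)=O(1/K)$. Summing over dyadic blocks then gives

$$\sum_kb_k\lambda_k^{-\theta}\le C\sum_{j\ge0}2^{j(a\theta-1)}<\infty\qquad(0\le\theta<1/a).$$

Finally, for uniform $U_i$, the estimator $(c/n)\sum_ig(U_i)Y_i$ has conditional mean $\int_0^cgX$ given $X$. Its expected conditional variance is $O(\|g\|_{O_c}^2/n)$. So $\mathcal E_n(c)=O(h+h^{1-a}/n)$, and the choice $h=n^{-1/a}$ gives the stated rate. □
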